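# The local entropy transition and the flattest solutions of the negative spherical perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the spherical perceptron with Gaussian patterns and margin $\kappa<0$, in the limit of many weights at fixed constraint density $\alpha$. We bound its local entropy by one explicit functional, simultaneously for all labelings and all reference configurations. The matching lower bound holds under an explicit stability condition.

For random labels we locate the local entropy transition as $\kappa\to-\infty$. At $\alpha=A/(\Phi(\kappa)\sqrt{\log\log|\kappa|})$, the maximal local entropy grows strictly with the distance, up to distance $1/4$, if $A<\sqrt\pi$. It develops a plateau if $A>\sqrt\pi$.

For linearly separable labels, at every $\alpha$ and $\kappa<0$, the maximal local entropy is the value of a convex program and no such transition occurs. With a noiseless teacher, and at distances below saturation, the flattest configuration minimizes an explicit convex loss. Its generalization error is at most $5.1/\sqrt\alpha$ whatever the margin. Typical solutions need $\alpha$ exponential in $\kappa^2/\varepsilon^2$ to reach a small error $\varepsilon$.

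## I. Introduction

A central question about neural networks is how the shape of the set of zero-error weights affects optimization and generalization. Statistical physics approaches it through the *local entropy*, the log-volume of the solutions that surround a configuration [1,2]. Configurations of large local entropy are the wide flat minima.

Baldassi, Malatesta, Perugini and Zecchina [3] applied this idea to a simple non-convex model with continuous weights, the negative spherical perceptron. Their replica computations and simulations led to three conclusions:

- The flattest regions break up at a *local entropy (LE) transition*.
- Algorithms keep working beyond that transition.
- Flat minima generalize well even when the margin is so negative that the constraints seem to carry almost no information.

These claims are hard to prove because the flattest configuration is chosen after seeing the data. A formula for the free energy, or for the neighborhood of a typical solution, does not determine it. We remove this obstacle with bounds that hold for all configurations at once.

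Our main findings concern Gaussian patterns. For random labels and $\kappa\to-\infty$ the LE transition exists, and in the sense of Theorem 2 it lies at

$$\alpha_{\rm LE}\simeq\frac{1}{\Phi(\kappa)}\sqrt{\frac{\pi}{\log\log|\kappa|}},$$

where $\Phi$ is the standard normal distribution function. This is a vanishing fraction of the capacity, and also of the density reached by a known efficient algorithm. For linearly separable labels the transition is absent at every density and negative margin. When a noiseless teacher gives the labels, selecting by flatness reduces the required amount of data from exponential to polynomial in the inverse error.

Section II defines the model and reviews earlier work. Section III states the uniform bounds. Section IV treats random labels and Section V learnable rules. Section VI concludes, and the appendices contain the proofs.

## II. The model

Let $\xi^1,\dots,\xi^P$ be independent $N(0,I_N)$ patterns, with $P=\lfloor\alpha N\rfloor$ and labels $y^\mu=\pm1$. Put $x^\mu=y^\mu\xi^\mu$, and let $X$ be the matrix with these rows. We write $k=-\kappa>0$ and normalize the weights to the unit sphere $\mathbb S$. The set of solutions is

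$$\mathcal K=\{w\in\mathbb S:\ x^\mu\cdot w\ge-k\ \text{ for all }\mu\}.$$

Let $|\mathcal A|$ be the uniform probability of $\mathcal A\subset\mathbb S$. The local entropy of a reference $\tilde w\in\mathbb S$, and its maximal value, are

$$S(\tilde w,t)=\frac1N\log\big|\{w\in\mathcal K:\tilde w\cdot w\ge t\}\big|,\qquad S^*(t)=\sup_{\tilde w\in\mathbb S}S(\tilde w,t).$$

The overlap $t\in[0,1)$ corresponds to the distance $d=(1-t)/2$ of [3] and to the radius $\sigma_t=\sqrt{1-t^2}$.

We count solutions *within* a distance, so $S$ cannot decrease with $d$. The non-monotonic profiles of [3] therefore correspond to a plateau followed by renewed growth. The reference need not be a solution.

"With high probability" (w.h.p.) refers to $N\to\infty$ at fixed $\alpha$ and $\kappa$. The standard normal density is $\varphi$.

### A. Related work

Montanari, Zhong and Zhou [4] proved that for random labels the capacity is $(1+o(1))\log|\kappa|/\Phi(\kappa)$ as $\kappa\to-\infty$. They also showed that a linear programming algorithm works up to $(1+o(1))/\Phi(\kappa)$.

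The total free energy is known for convex perceptrons [5] and, by recent work, for bounded continuous potentials [6]. Chen and El Alaoui [7] computed the volume of solutions at a given overlap with the signal, for noisy labels and $\alpha<1$. Barbier, El Alaoui, Krzakala and Zdeborová [8] studied the local entropy around typical high-margin solutions of the symmetric binary perceptron, at small density and under a concentration assumption. To our knowledge, neither the LE transition nor the flattest configurations of the negative spherical perceptron had been determined rigorously.

Our functional is of Thouless–Anderson–Palmer (TAP) type. Altieri, Franz and Parisi [9] derived such a functional for this model by a Plefka expansion. The use of nearly orthogonal replicas to gain uniformity is due to Subag [10], and Belius [11] proved a TAP upper bound for spin glasses. Our lower bound starts from a weighted second moment, as in [4]. The loss $\ell$ below is closely related to the optimal learning potential of Kinouchi and Caticha [12].

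## III. A functional for the local entropy of every configuration

For $\omega\in\mathbb R$ set $s=\varphi(\omega)/\Phi(\omega)$ and $u=\omega+s$. The map $\omega\mapsto u$ is an increasing bijection onto $(0,\infty)$, so we regard $\omega$ and $s$ as functions of $u$. Define

$$\ell(u)=-\log\Phi(\omega)-\frac{s^2}{2},\qquad b(u)=su,\qquad \beta(u)=\min\Big\{b(u),\frac{2\Phi(-\omega)}{\Phi(\omega)}\Big\},$$

with $\ell=+\infty$ on $(-\infty,0]$. The function $\ell(u)$ is the relative entropy needed to confine a standard Gaussian to $[-u,\infty)$ while keeping its mean at zero.

For $m\in\mathbb R^N$ and $\sigma>0$, let

$$u_\mu=\frac{x^\mu\cdot m+k}{\sigma},\qquad F(m,\sigma)=\log\sigma-\frac1N\sum_\mu\ell(u_\mu).$$

When $\sigma=\sqrt{1-|m|^2}$ we write $F(m)$, and we set $B(m)=\frac1N\sum_\mu\beta(u_\mu)$.

**Theorem 1.** *Fix $\alpha,k,C,\varepsilon>0$. W.h.p. the following hold simultaneously for all $2^P$ labelings.*

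*(a) For every measurable $\mathcal A\subset\mathcal K$ with $|\mathcal A|\ge e^{-CN}$, some $m$ within distance $\varepsilon$ of the convex hull of $\mathcal A$ satisfies $F(m)\ge\frac1N\log|\mathcal A|-\varepsilon$.*

*(b) If $F(m)\ge-C$ and $B(m)\le1-\varepsilon$, then for every $e\in\mathbb S$,*

$$\big|\{w\in\mathcal K:|e\cdot(w-m)|\le\varepsilon\}\big|\ge e^{N(F(m)-\varepsilon)}.$$

Thus $S(\tilde w,t)$ is essentially at most the maximum of $F(m)$ over $\tilde w\cdot m\ge t$, with equality when a maximizer has $B<1$. Since all references are covered, the bounds apply to the output of any algorithm.

## IV. Random labels: the local entropy transition

Let the labels be independent of the patterns. Fix $A>0$ and put

$$L=\log\log k,\qquad \alpha=\frac{A}{\Phi(\kappa)\sqrt L},\qquad \Psi_A(z)=\frac z{\sqrt2}-A\Phi(z).$$

Define $t_z$ by $k\sigma_{t_z}=\sqrt{2L}+z$.

**Theorem 2.** *In (i) and (ii), $k$ is fixed and large enough in terms of $A$, and $o(1)$ tends to zero in probability as $N\to\infty$.*

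*(i) If $A<\sqrt\pi$, there is $c>0$ such that for all fixed $\frac12\le t'<t<1$,*

$$S^*(t')\ge S^*(t)+c\log(\sigma_{t'}/\sigma_t)-o(1).$$

*(ii) If $A>\sqrt\pi$, there are $t^{(1)}>t^{(2)}>t^{(3)}>\frac12$ and $c>0$ such that*

$$S^*(t^{(2)})=S^*(t^{(1)})+o(1),\qquad S^*(t^{(3)})\ge S^*(t^{(2)})+c-o(1).$$

*(iii) Fix any $A$, $z$ and $\varepsilon>0$, and take $k$ large enough. Then w.h.p.*

$$\Big|\sqrt L\,\big(S^*(t_z)-\log\sigma_{t_0}\big)-\max_{z'\le z}\Psi_A(z')\Big|\le\varepsilon.$$

*The same holds with $S(\tilde w,t_z)$ in place of $S^*(t_z)$, for every solution $\tilde w$ of maximal margin.*

The constant $\sqrt\pi$ is the value of $A$ at which $\Psi_A$ ceases to be monotone. Part (iii) justifies, in this window, the use in [3] of maximum-margin solutions as proxies for the flattest ones.

By [4], linear programming succeeds at densities larger than $\alpha_{\rm LE}$ by an unbounded factor. So for very negative margins the LE transition is not an algorithmic barrier. It is also far from capacity, in contrast with the picture at the moderate margins examined in [3].

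## V. Learnable rules

### A. Absence of the transition

Call $w^*\in\mathbb S$ a *separator* if $x^\mu\cdot w^*\ge0$ for all $\mu$. Define

$$G(\tilde w,t)=\max\{F(m,\sigma):|m|^2+\sigma^2\le1,\ \tilde w\cdot m\ge t\},$$

$$G^*(t)=\max\{F(m,\sigma):|m|^2+\sigma^2\le1,\ \sigma\le\sigma_t\}.$$

We show in Appendix A that $F$ is jointly concave in $(m,\log\sigma)$, so both are convex programs.

**Theorem 3.** *Fix $\alpha,k,C,\varepsilon>0$ and $t\in[0,1)$. W.h.p., every labeling that has a separator satisfies $|S^*(t)-G^*(t)|\le\varepsilon$. Moreover, for every $\tilde w$ with overlap at least $\varepsilon$ with some separator,*

$$\big|\max\{S(\tilde w,t),-C\}-\max\{G(\tilde w,t),-C\}\big|\le\varepsilon.$$

The function $G(\tilde w,t)$ is concave in $t$, and $G^*$ is concave in $\log\sigma_t$. Neither can have a plateau followed by growth. Hence separable data have no LE transition.

### B. Flatness and generalization

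Let $y^\mu=\operatorname{sign}(w^*\cdot\xi^\mu)$ for a fixed teacher $w^*\in\mathbb S$. The generalization error is $\epsilon_g(w)=\pi^{-1}\arccos(w\cdot w^*)$.

Let $t_{\rm typ}$ be the norm of the maximizing $m$ in $G^*(0)$. For $t\le t_{\rm typ}$ the function $G^*$ is saturated, that is, constant. One always has $t_{\rm typ}^2\le1-e^{-2\alpha\ell(k)}$. Set

$$\hat w_t=\operatorname*{argmin}_{|w|\le1}\ \sum_\mu\ell\Big(\frac{t\,x^\mu\cdot w+k}{\sigma_t}\Big).$$

**Theorem 4.** *Fix $\alpha,k,\varepsilon>0$ and $t\in(0,1)$. There is $\delta>0$ such that the following hold w.h.p.*

*(i) If $t\ge t_{\rm typ}$, every $\tilde w$ with $S(\tilde w,t)\ge S^*(t)-\delta$ is within $\varepsilon$ of $\hat w_t$.*

*(ii) We have $\epsilon_g(\hat w_t)\le5.1/\sqrt\alpha$. Moreover, every $\tilde w$ with $S(\tilde w,t)\ge S(w^*,t)-\delta$ has $\epsilon_g(\tilde w)\le5.1/\sqrt\alpha+\pi^{-1}\arccos t$.*

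*(iii) If $t$ is close enough to $1$, in terms of $\alpha,k,\varepsilon$, then $\hat w_t$ is within $\varepsilon$ of the maximum-margin classifier.*

*(iv) A uniformly random solution $w$ satisfies $\sin(\pi\epsilon_g(w))\ge\sup_{0<\sigma\le1}\sigma e^{-\alpha\ell(k/\sigma)}-\varepsilon$.*

The second statement of (ii) covers the flattest *solution*, because the teacher is itself a solution.

At fixed $\alpha$ and $\kappa\to-\infty$, typical solutions are no better than guessing, while the bounds in (ii) do not change. For a small target error $\varepsilon$, taking $\sigma=2\pi\varepsilon$ in (iv) shows that typical solutions need

$$\alpha\ge\frac{\log2}{\ell(|\kappa|/2\pi\varepsilon)}\ge\exp\Big(\frac{\kappa^2}{8\pi^2\varepsilon^2}\Big),$$

where the last inequality holds once $|\kappa|/\varepsilon$ is large. For $\hat w_t$, the density $\alpha=27/\varepsilon^2$ suffices at every margin.

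## VI. Conclusions

The same functional describes two opposite situations. With random labels and very negative margin it produces an LE transition, deep inside the algorithmically easy phase. With separable labels it is maximized by a convex program, and for a noiseless teacher its maximizer generalizes uniformly in the margin.

We have not treated binary weights, and we have not located the random-label transition at moderate $\kappa$. Theorem 2 concerns the stated scale of densities. Its convergence in $\kappa$ is very slow, so it should not be compared quantitatively with the numerics of [3].

## Appendix A. Auxiliary estimates

**Properties of $\ell$.** Let $Z$ be standard normal and $\rho_u(\theta)=e^{\ell(u)-s\theta}\mathbf 1_{\theta\ge-u}$. This is the density, relative to the law of $Z$, of $N(-s,1)$ conditioned to exceed $-u$. That law has mean $0$ and variance $1-b$.

Differentiation gives $\ell'=-s$ and $\ell''=b/(1-b)$. Sampford [13] proved that $s$ is convex in $\omega$. Since $ds/d\omega=-b$, the function $b$ decreases from $1$ to $0$. Hence $x\mapsto\ell(e^x)$ is convex and decreasing, $\ell(0^+)=\infty$, and

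$$\ell(cu)\le\ell(u)+\log(1/c)\qquad(0<c\le1).\tag{1}$$

Writing $\ell(h/\sigma)=\ell(e^{\log h-\log\sigma})$ shows that $F$ is concave in $(m,\log\sigma)$.

As $u\to\infty$ we have $s=\varphi(u)(1+O(e^{-u^2/4}))$, $|s'|=O(u\varphi(u))$ and $\ell\sim\varphi(u)/u$. Consequently $\beta\le C\ell$ and $b\le C(1+u^2)\ell$ on $(0,\infty)$. Also $\beta$ is continuous, bounded and decreasing. Since $\ell\ge0$, the bound $F\ge-C$ implies $\sigma\ge e^{-C}$.

**Lemma 1.** *If $Z,Z'$ are jointly standard normal with correlation $r\in(-1,1)$, then $\mathbb E\rho_u(Z)\rho_u(Z')\le(1-r^2)^{-\beta(u)/2}$.*

*Proof.* Let $J(s)=\max_{\omega'}[\log\Phi(\omega')-s\omega']-s^2/2$. The maximum is attained at $\omega$, so $J'(s)=-u$ and $J(s)=-\ell-su$.

For $y\in\mathbb R$ and $0<\tau\le1$, put $\omega'=(y+u)/\tau-s\tau$. A Gaussian integral gives

$$\log\mathbb E\rho_u(y+\tau Z)=\ell+su+\log\Phi(\omega')-s\tau\omega'-\tfrac12s^2\tau^2\le J(s\tau)-J(s).$$

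Regard $b$ as a function of $s$, in which it is increasing. The right side equals $\int_{s\tau}^sb(s')\,ds'/s'$, which is at most $b\log(1/\tau)$. Conditioning on the first variable and taking $\tau^2=1-r^2$ gives the bound with exponent $b/2$.

Next, $\mathbb E\rho_u(Z)=1$ and $\mathbb EZ\rho_u(Z)=0$. The Hermite expansion therefore bounds the expectation by $1+r^2(\mathbb E\rho_u^2-1)$. By concavity of $\log\Phi$,

$$\mathbb E\rho_u^2=e^{s^2}\Phi(\omega-s)/\Phi(\omega)^2\le1/\Phi(\omega).$$

Conclude with $1+\chi r^2\le(1-r^2)^{-\chi}$, for $\chi=\Phi(-\omega)/\Phi(\omega)$. ∎

The next lemma is a standard Kashin-type fact.

**Lemma 2.** *W.h.p., for every labeling and every $z\in\mathbb R^P$, there is $w$ such that $|w|$ and $\|Xw-z\|_\infty$ are both at most $C_\alpha|z|/\sqrt N$.*

*Proof.* By the restricted isometry property [14], there is $c>0$ such that w.h.p. $\frac12|n|\le|X^\top n|/\sqrt N\le2|n|$ for all $n$ with at most $j=\lfloor cN\rfloor$ nonzero entries. This event does not depend on the labels.

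Split any $n$ into blocks $n_1,n_2,\dots$ of $j$ entries, in decreasing order of magnitude. Then $\sum_{i\ge2}|n_i|\le\|n\|_1/\sqrt j$, whence $\sqrt N|n|\le C_\alpha(|X^\top n|+\|n\|_1)$. The bracket is the support function of $\{Xw+z':|w|\le1,\ \|z'\|_\infty\le1\}$. This convex set therefore contains the ball of radius $\sqrt N/C_\alpha$. ∎

Below we also work on the event that $\|X\|\le C_\alpha\sqrt N$ and $\max_\mu|x^\mu|\le2\sqrt N$. It too holds w.h.p. and does not depend on the labels.

We write $\mathrm{vol}$ for Lebesgue measure, normalized so that the unit ball has volume one. The *thickening* $\{rw:w\in\mathcal A,\ 1-1/N\le r\le1\}$ of $\mathcal A\subset\mathbb S$ has volume at least $|\mathcal A|/2$. Constants in $O(\delta)$ depend only on the parameters fixed in the theorem being proved.

## Appendix B. The upper bound

**A uniform first moment.** Fix a small $\delta$, and a multiple $U$ of $\delta$ with $\ell(U)\le\delta$. For $\bar u\in\{\delta,2\delta,\dots,U\}$ let

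$$f_{\bar u}(\theta)=\ell(\bar u)-s(\bar u)\theta-\Lambda\max\{0,-\theta-\bar u\},$$

with $\Lambda$ so large that $\mathbb Ee^{f_{\bar u}(Z)}\le e^\delta$. Let $\mathcal F$ consist of $0$ and the functions $f_{\bar u}(\pm\theta)$. Choose an integer $n$ with $\delta n>\alpha\log|\mathcal F|+1$.

Let $\mathcal D$ be the set of $n$-tuples $(v^1,\dots,v^n)$ whose Gram matrix is entrywise within $\delta'\le\delta$ of the identity. For $\delta'$ small, continuity in the covariance gives $\mathbb E\prod_ae^{f(\xi\cdot v^a)}\le e^{2\delta n}$ on $\mathcal D$, for all $f\in\mathcal F$. Also $\mathrm{vol}^{\otimes n}(\mathcal D)\le e^{\delta nN}$.

By Markov's inequality and a union bound, w.h.p. every function $H(v)=\sum_\mu f_\mu(\xi^\mu\cdot v)$ with $f_\mu\in\mathcal F$ satisfies

$$\int_{\mathcal D}e^{\sum_aH(v^a)}\,d\mathrm{vol}^{\otimes n}\le e^{(2+2\alpha)\delta nN}.\tag{2}$$

**Extracting a state.** Take $\eta$ small in terms of all the previous constants. Start from the thickening of $\mathcal A$, whose points satisfy the constraints because $k>0$. Whenever the uniform law on a cell has variance above $\eta$ in some direction, cut the cell through its mean, orthogonally to that direction.

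The mean of the cell containing a random point is a martingale in the unit ball. Each cut adds at least $\eta^2/4$ to its conditional expected squared norm. So after $j=\lceil8/\eta^2\rceil$ rounds, at least half of the volume lies in cells with covariance at most $\eta I$. One such cell $\mathcal C$ has volume at least $2^{-j-2}|\mathcal A|$.

Let $m_0$ be its mean and $\sigma_0^2=1-|m_0|^2$. Half of $\mathcal C$ lies within $\sqrt2\sigma_0$ of $m_0$, so $\sigma_0\ge e^{-C}/2$ for large $N$. For $w$ uniform on $\mathcal C$ put $v=(w-m_0)/\sigma_0$, and let $v'$ be an independent copy. Then

$$\mathbb E\big||v|^2-1\big|\le(2\sqrt\eta+2/N)/\sigma_0^2,\qquad\mathbb E(v\cdot v')^2\le\eta/\sigma_0^2.$$

Let $u_\mu=(x^\mu\cdot m_0+k)/\sigma_0\ge0$, so that $x^\mu\cdot v\ge-u_\mu$ on the cell. If $u_\mu\le U$, round it up to a grid point $\bar u_\mu$ and take $f_\mu(\theta)=f_{\bar u_\mu}(y^\mu\theta)$. Otherwise take $f_\mu=0$.

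On the cell, $H$ is affine. Its mean is at least $\sum_\mu\ell(u_\mu+\delta)-\delta P$, and its variance is at most $\eta\|X\|^2s(\delta)^2P/\sigma_0^2$. So for $\eta$ small, with probability at least $1/2$, a tuple of $n$ independent copies of $v$ lies in $\mathcal D$ and has every $H(v^a)$ within $\delta N$ of the mean.

The image of the cell under $w\mapsto v$ has volume $\sigma_0^{-N}\mathrm{vol}(\mathcal C)$. Hence (2) yields

$$\frac1N\log|\mathcal A|\le\log\sigma_0-\frac1N\sum_\mu\ell(u_\mu+\delta)+O(\delta).$$

Finally let $m=km_0/(k+\delta)$. Its radius $\sqrt{1-|m|^2}$ lies in $[\sigma_0,\sigma_0+O(\delta)]$, and its variables $u_\mu$ are at least $(1-O(\delta))(u_\mu+\delta)$. By (1), the right side above is at most $F(m)+O(\delta)$. The point $m$ is within $O(\delta)$ of the convex hull of $\mathcal A$. This proves Theorem 1(a). ∎

## Appendix C. The lower bound

It suffices to prove (b) with $\mathcal K$ replaced in the conclusion by the solutions of margin $-k-\varepsilon$. To see this, replace $(m,k)$ by $(cm,ck)$ with $c<1$. All the $u_\mu$ are multiplied by a factor that tends to $1$ uniformly as $c\to1$, so $F$ and $B$ change arbitrarily little. Then apply the weaker statement with a tolerance below $(1-c)k$.

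**Fixed thresholds.** Fix a small $\delta$, and a multiple $U$ of $\delta$ with $\alpha\ell(U)\le\delta$ and $\alpha\beta(U)\le\varepsilon/2$. Call $\bar u\in\{\delta,\dots,U\}^P$ *admissible* if $\sum_\mu\beta(\bar u_\mu)\le(1-\varepsilon/2)N$. Fix the labels and an admissible $\bar u$, and put $\bar\ell=\sum_\mu\ell(\bar u_\mu)$.

For $v\in\mathbb S$ let $W(v)=\prod_\mu\rho_{\bar u_\mu}(x^\mu\cdot v)$, reset to zero when it exceeds $e^{\bar\ell+\delta N}$. Let $Y$ be the average of $W$ over $\mathbb S$. Under the law tilted by the product, its logarithm has mean $\bar\ell$ and variance $O(N)$. Hence $\mathbb EY\to1$.

The overlap of two uniform points has density at most $\sqrt N(1-r^2)^{(N-3)/2}$. Lemma 1 gives

$$\mathbb EY^2\le\sqrt N\int_{-1}^1(1-r^2)^{\varepsilon N/4-3/2}\,dr=O(1).$$

For any fixed $\eta>0$, the part $|r|>\eta$ of this integral is exponentially small. By the Paley–Zygmund and Markov inequalities, with probability bounded away from zero we have both $Y\ge1/2$ and a contribution of at most $\eta^2/4$ to $Y^2$ from pairs with $|r|>\eta$. Call such a matrix *good*.

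For a good matrix $X'$, let $Q$ be the probability measure with density $W/Y$. It is supported on $\{X'v\ge-\bar u\}$ and has density at most $2e^{\bar\ell+\delta N}$. Moreover $\|\mathbb E_Qvv^\top\|_F^2=\mathbb E_{Q\otimes Q}\,r^2\le2\eta^2$, so

$$\mathbb E_Qvv^\top\preceq2\eta I.\tag{3}$$

**Uniformity.** By Gaussian concentration, $X$ is within Frobenius distance $D\sqrt N$ of a good matrix, except with probability $e^{-D^2N/4}$ for large $N$. Take $D^2/4=\alpha\log(2U/\delta)+1$. Then w.h.p. this holds for all labelings and all admissible $\bar u$ at once. The constant $D$ does not depend on $\eta$.

Now let $m$ and $e$ be as in the theorem. Round each $u_\mu$ up to the grid and cap it at $U$. The result $\bar u$ is admissible, with $\bar u\le u+\delta$ and $\bar\ell\le\sum_\mu\ell(u_\mu)+\delta N$.

Write $X=X'+\Delta$ with $X'$ good and $\|\Delta\|_F\le D\sqrt N$. By (3) and Markov's inequality, there is $V\subset\mathbb S$ with $|V|\ge\frac14e^{-\bar\ell-\delta N}$ on which

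$$X'v\ge-\bar u,\qquad|\Delta v|^2\le12\eta D^2N,\qquad(e\cdot v)^2\le12\eta,\qquad(m\cdot v)^2\le12\eta.$$

**Repairing the violated constraints.** By Lemma 2, each $v\in V$ has a correction $w_v$ with $|w_v|\le\tau_1$ and $X(v+w_v)\ge-\bar u-\tau_1$, where $\tau_1=C_\alpha D\sqrt{12\eta}$.

Let $\Gamma=\{g:|g|\le\delta,\ \|Xg\|_\infty\le\delta\}$ and $g\sim N(0,\tau^2I/N)$. Šidák's inequality [15] gives

$$\mathbb P(\|Xg\|_\infty\le\delta)\ge\big(1-2\Phi(-\delta/2\tau)\big)^P.$$

So for $\tau$ small, $\mathbb P(g\in\Gamma)\ge e^{-2\delta N}$. Since $\Gamma$ is symmetric, translating it by a vector of norm at most $\tau_1$ reduces this probability by at most a factor $e^{N\tau_1^2/2\tau^2}$. Choose $\eta$ so small that this factor is at most $e^{\delta N}$, and that $\tau_1$ and $\sqrt{12\eta}$ are at most $\delta/2$. Define

$$\mathcal T=\{v':Xv'\ge-u-3\delta,\ \ \big||v'|-1\big|\le3\delta,\ \ |e\cdot v'|\le3\delta,\ \ |m\cdot v'|\le3\delta\}.$$

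If $rv$ is in the thickening of $V$, then $rv+g\in\mathcal T$ whenever $g\in rw_v+\Gamma$. By Fubini's theorem, $\mathrm{vol}(\mathcal T)\ge e^{-3\delta N}|V|/2$.

The set $m+\sigma\mathcal T$ therefore has volume at least $e^{N(F(m)-O(\delta))}$. Its points satisfy $Xw\ge-k-3\delta$, $|w|=1+O(\delta)$ and $|e\cdot(w-m)|\le3\delta$. Radial projection onto $\mathbb S$ changes these bounds by $O(\delta)$ and loses at most a factor $e^{O(\delta)N}$ in measure. This proves Theorem 1(b). ∎

## Appendix D. The local entropy transition

Put $a=\alpha\Phi(-k)=A/\sqrt L$. In this appendix constants may depend on $A$, and $o(1)$ refers to $k\to\infty$. For $e\in\mathbb S$, $t\in[\frac12,1)$ and $\sigma=\sigma_t$, define

$$\mathcal L_e(\sigma)=\frac1N\sum_\mu\ell\Big(\frac{t\,x^\mu\cdot e+k}{\sigma}\Big),\qquad T(\sigma)=\log\sigma-\min_e\mathcal L_e(\sigma).$$

Thus $T(\sigma)$ is the maximum of $F(m)$ over $|m|=t$.

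**Counting patterns.** Let $n_e(h)=N^{-1}\#\{\mu:x^\mu\cdot e\le h\}$ and $\bar n(h)=\alpha\Phi(h)$. W.h.p., for all $e$ and $h$,

$$|n_e-\bar n|\le C\big(\sqrt{\bar n\log k}+\log k+k^{-5}\bar n\big).\tag{4}$$

To prove this, take a $k^{-9}$-net of $\mathbb S$, of size $e^{O(N\log k)}$, and a grid of spacing $k^{-7}$ in $[-2k,2k]$. Bernstein's inequality gives (4) on the net and the grid.

Since $\log\alpha\sim k^2/2$, a union bound shows that w.h.p. every $N$-row submatrix of $X$ has norm at most $2k\sqrt N$. Moving $e$ to the net thus changes fewer than $N$ of the fields $x^\mu\cdot e$ by more than $k^{-7}$. On $[-2k,2k]$, a shift of $h$ by $O(k^{-7})$ changes $\bar n$ by a factor $1+O(k^{-6})$. Outside that interval, monotonicity suffices. This proves (4).

Regard $n_e$ and $\bar n$ as functions of $u=(th+k)/\sigma$, and put $\zeta=k\sigma$. Since $\sigma\partial_\sigma u=-(u-\zeta)/t^2$ at fixed $h$,

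$$\mathcal L_e=\int\ell\,dn_e,\qquad\sigma\partial_\sigma\mathcal L_e=\frac{D_e}{t^2},\qquad D_e=\int s(u)(u-\zeta)\,dn_e.$$

Let $a'=\alpha\varphi(k)/k\sim a$. The identity $\varphi(u)\varphi(h)=\varphi(k)\varphi((u-\zeta)/t)$ gives

$$\varphi(u)\,d\bar n=\frac{a'\zeta}{t}\varphi\Big(\frac{u-\zeta}t\Big)du,\qquad\varphi(u)\,\bar n(u)\le Ca\,e^{-(u-\zeta)^2/4}.\tag{5}$$

For $h\le-k/4$, the inequality follows from $\Phi(h)\le\varphi(h)/|h|$. For $h>-k/4$ we have $u-\zeta>k/8$, because $h=-tk+\sigma(u-\zeta)/t$. It is then enough to bound the left side by $Cak\,\varphi(u-\zeta)$. This follows from $\Phi(h)\le C\varphi(h)$ if $h\le0$, and from $u^2-k^2\ge(u-\zeta)^2$ if $h>0$.

**Robust directions.** Define $h_-$ by $\bar n(h_-)=\frac12\log k$. When $\zeta\ge\sqrt L$, also define $h_+$ by $\bar n(h_+)=\zeta^{10}\log k$. Then $h_\pm=-k+x_\pm/k$, with $x_-=L+\frac12\log L+O(1)$ and $x_+=x_-+O(\log\zeta)$. The corresponding values of $u$ satisfy

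$$u_\pm-\zeta=t\Big(\frac{x_\pm}\zeta-\frac\zeta{1+t}\Big),\qquad u_-\ge\max\{\sqrt L,\zeta/2\}.\tag{6}$$

Call $e$ *robust* if all its fields are at least $h_-$. We use the following result of [4]: for every $\varepsilon>0$ and all sufficiently negative $\kappa'$, solutions of margin $\kappa'$ exist w.h.p. if $\alpha\Phi(\kappa')\le(1-\varepsilon)\log|\kappa'|$. Hence robust directions exist, and every maximum-margin solution is robust.

For robust $e$, the count $n_e$ vanishes below $u_-$ and is at most $C\bar n$ from $u_-$ on. By (5),

$$\mathcal L_e=\int s\,n_e\,du\le Ca\,e^{-(u_--\zeta)_+^2/4}.\tag{7}$$

In particular $B(te)\le Ca\le\frac12$, both for robust $e$ and for minimizers of $\mathcal L_e$. Let $\bar T(\sigma)=\max_{\sigma'\le\sigma}T(\sigma')$. For each fixed $t$ and small $\delta$, Theorem 1 gives w.h.p.

$$\bar T(\sigma_{t+\delta})-\delta\le S^*(t)\le\bar T(\sigma_{t-\delta})+\delta,\tag{8}$$

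the upper bound being used only for $t>\frac12$. It also gives $S(e,t)\ge F(qe)-\delta$ for robust $e$ and fixed $q\ge t+\delta$.

**Small radii, $\zeta<\sqrt L$.** Here $u_--\zeta\ge\sqrt L/3$, so a minimizer has $\mathcal L_e\le e^{-L/36}$ by (7). We use $D_e\le\int b\,dn_e$ and split at $u=3\sqrt L$. Below that point $b\le CL\ell$. Above it we integrate by parts and apply (4) and (5). This gives

$$D_e\le CLe^{-L/36}+C\int_{3\sqrt L}^\infty u^2\varphi(u)(e^L+\bar n)\,du=o(1).$$

**Large radii, $\zeta\ge\sqrt L$.** For $u\ge u_+$, (4) gives $n_e=(1+O(\zeta^{-5}))\bar n$. On this range both $f=\ell$ and $f=s(u)(u-\zeta)$ satisfy $|f|+|f'|\le C\zeta(1+|u-\zeta|)^2\varphi(u)$. Integration by parts and (5) give, for every $e$,

$$\int_{u>u_+}\ell\,dn_e=\int_{u>u_+}\ell\,d\bar n+O(a\zeta^{-4}),\tag{9}$$

$$\int_{u>u_+}s(u)(u-\zeta)\,dn_e=a'\zeta t\,\varphi\Big(\frac{u_+-\zeta}t\Big)+O(a\zeta^{-4}).\tag{10}$$

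Since $u_+-u_-=O(\zeta^{-1}\log\zeta)$, integration by parts also shows that every robust $e$ satisfies

$$\int_{u\le u_+}\ell\,dn_e\le Ca\Big(\frac{\log\zeta}\zeta\,e^{-(u_--\zeta)_+^2/4}+\zeta^{-4}\Big).\tag{11}$$

By (9), every minimizer of $\mathcal L_e$ satisfies (11) as well.

Among the patterns with $u\le u_+$, only those with $u>\zeta$ contribute positively to $D_e$. They can exist only if $\zeta\le C\sqrt L$, by (6). For them $u\le C\zeta$, and

$$s(u)(u-\zeta)\le C\zeta\big(1+(u_--\zeta)_+\big)\ell(u).$$

By (11), their total contribution at a minimizer is $O(a\log L)=o(1)$.

Fix $\varepsilon>0$. If $\zeta\le(1+\varepsilon)\sqrt{2L}$, then $t\to1$ and (10) is at most $(1+\varepsilon)A/\sqrt\pi+o(1)$. For larger $\zeta$, (6) gives $(\zeta-u_+)/t\ge c_\varepsilon\zeta$, so (10) is $o(1)$. Together with the case of small radii, this shows that every minimizer satisfies

$$\sigma\partial_\sigma\mathcal L_e\le A/\sqrt\pi+o(1),$$

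uniformly over $t\in[\frac12,1)$.

**Proof of (i).** If $A<\sqrt\pi$, the continuous function $T$ has lower right derivative at least $c>0$ with respect to $\log\sigma$. Integrate this and apply (8).

**Proof of (iii).** For $\zeta=\sqrt{2L}+z$ with $z$ bounded, (6) gives $u_+-\zeta\to-z$. By (5), (9), (11) and $\ell\sim\varphi(u)/u$, minimizers and robust directions all have $\mathcal L_e=a(\Phi(z)+o(1))$. Hence

$$\sqrt L\,\big(T(\sigma_{t_z})-\log\sigma_{t_0}\big)=\Psi_A(z)+o(1)\tag{12}$$

locally uniformly in $z$. The same holds for $F(t_ze)$ with $e$ robust. For every $z$, the left side is at most $z/\sqrt2$, because $T\le\log\sigma$. So very negative $z$ do not affect the running maximum, and (iii) follows from (8) and the bound stated after it.

**Proof of (ii).** If $A>\sqrt\pi$, then $\Psi_A$ decreases strictly on an interval $[-z_0,z_0]$. By (12), for large $k$ the values of $T$ on $z\in[0,z_0]$ lie below its value at $-z_0$. So $\bar T$ is constant on that range. Take $t^{(1)}=t_{z_0/3}$, $t^{(2)}=t_{2z_0/3}$ and $t^{(3)}=t_{z_3}$, where $\Psi_A(z_3)>z_0/\sqrt2+1$. Then apply (8). ∎

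## Appendix E. Separable labels

Moving $m$ along a separator $w^*$ does not decrease any $u_\mu$. We use this twice.

**Continuity.** Suppose $|m|^2+\sigma^2\le1$ and $F(m,\sigma)\ge-C-1$. The pair $(m+\delta w^*,\sqrt{\sigma^2-3\delta})$ satisfies the same norm constraint and loses at most $O(\delta)$ in $F$. Its overlap with $\tilde w$ is larger by at least $\delta\varepsilon$. Thus $\max\{G(\tilde w,\cdot),-C\}$ is Lipschitz.

Decreasing $\sigma$ by $O(\delta)$ also loses at most $O(\delta)$, so $G^*$ is locally Lipschitz. It is locally bounded below by $F(0,\sigma_t)$. Theorem 1(a) now gives both upper bounds in Theorem 3.

**Stability.** For the lower bounds, maximize $F(m,\sigma)-\delta\log\sigma$ over the feasible set with $t+\delta$ in place of $t$. For the statement about $G$ we may assume $G(\tilde w,t)\ge-C$.

The maximum is at least the unpenalized one. So $\sigma$ is bounded below at the maximizer, and $F$ is within $O(\delta)$ of its optimal value there.

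Decreasing $\sigma$ preserves feasibility. The derivative in $\log\sigma$ is therefore nonnegative at the maximizer, which reads

$$\frac1N\sum_\mu b(u_\mu)\le1-\delta.$$

Now move $m$ along $w^*$ until $|m|^2+\sigma^2=1$. This does not decrease $F$ or increase any $b(u_\mu)$. In the case of $G$, it also preserves the overlap constraint. Since $\beta\le b$, we obtain $B(m)\le1-\delta$.

Apply Theorem 1(b) with $e=\tilde w$ for $G$, and with $e=m/|m|$ for $G^*$. This proves Theorem 3. ∎

## Appendix F. Generalization

**Proof of (i).** Let $(\hat m,\hat\sigma)$ attain $G^*(t)$, where we allow $t=0$. Moving along $w^*$ strictly increases $F$, so $|\hat m|^2+\hat\sigma^2=1$. For the same reason $|\hat w_t|=1$.

We claim that a feasible $(m,\sigma)$ with $|m-\hat m|\ge\varrho$ has $F(m,\sigma)\le G^*(t)-c(\varrho)$, with $c(\varrho)>0$. We may assume $F(m,\sigma)\ge G^*(t)-1$. Consider the midpoint

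$$(m_1,\sigma_1)=\big((m+\hat m)/2,\ \sqrt{\sigma\hat\sigma}\big).$$

By concavity its value is at least the average of the two values. Also $|m_1|^2+\sigma_1^2\le1-\varrho^2/4$, so we may add $(\varrho^2/12)w^*$ to $m_1$.

W.h.p. at least $P/2$ patterns have $x^\mu\cdot w^*\ge\frac12$. The bound on $\|X\|$ shows that at most $P/4$ have $u_\mu>U$ at the midpoint, for a constant $U$. The move therefore gains at least

$$\frac P{4N}\big[\ell(U)-\ell(U+\varrho^2/24)\big].$$

This proves the claim, and with it uniqueness of the maximizer. The same argument at fixed $\sigma=\sigma_t$ shows that $\hat w_t$ is unique. For $t=0$ we have $\log\hat\sigma\ge F(0,1)\ge-\alpha\ell(k)$, which is the stated bound on $t_{\rm typ}$.

Suppose $t\ge t_{\rm typ}$. If $\hat\sigma<\sigma_t$, concavity would make $(\hat m,\hat\sigma)$ the global maximizer, whose radius is at least $\sigma_t$. So $\hat\sigma=\sigma_t$ and $\hat m=t\hat w_t$.

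For $\tilde w$ as in (i), Theorems 1(a) and 3 give $m$ with $\tilde w\cdot m\ge t-\delta$ and $F(m)\ge G^*(t)-O(\delta)$. Decrease its radius to $\sigma_t$ if necessary. By the claim, $m$ is close to $t\hat w_t$. Hence $\tilde w\cdot\hat w_t$ is close to $1$.

**Proof of (ii).** For $w\in\mathbb S$ put $r=|w-w^*|$ and

$$\Delta_\lambda(w)=\frac1P\sum_\mu\big[(\lambda-x^\mu\cdot w)_+-(\lambda-x^\mu\cdot w^*)_+\big].$$

This is nonnegative for $\lambda\le0$. For $\lambda\ge0$, since $|x\cdot w|$ and $x\cdot w^*$ have the same law,

$$\mathbb E\Delta_\lambda(w)\ge\mathbb E\max\{0,-x\cdot w\}=\frac{r^2}{2\sqrt{2\pi}}.$$

Symmetrization and contraction [16] give

$$\mathbb E\sup_{|w-w^*|\le r}(\mathbb E\Delta_\lambda-\Delta_\lambda)\le2r\sqrt{N/P}.$$

Write $x^\mu=|z_\mu|w^*+g^\mu$, with $z_\mu$ and $g^\mu\perp w^*$ independent standard Gaussians. The supremum is $O(P^{-1/2})$-Lipschitz in these variables, so it concentrates.

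Now $\Delta_\lambda$ is $1$-Lipschitz in $\lambda$. Beyond a large $\lambda_0$ it varies by $O(1/\lambda_0)$, by the bound on $\|X\|$. Finite grids in $\lambda$ and $r$ therefore suffice. Since $4\sqrt{2\pi}<10.1$, there is $c>0$ such that w.h.p.

$$\Delta_\lambda(w)\ge c\quad\text{for all }\lambda\ge0\text{ and all }w\text{ with }r\ge10.1/\sqrt\alpha.$$

The function $\psi(h)=\ell((qh+k)/\sigma_q)$ equals $\int(\lambda-h)_+\psi''(\lambda)\,d\lambda$ on its domain. For such $w$ it follows that

$$F(qw)\le F(qw^*)-\frac PN\,c\,\frac{q\,s(k/\sigma_q)}{\sigma_q}.\tag{13}$$

Since $\epsilon_g\le r/2$, taking $q=t$ proves the bound for $\hat w_t$.

If $S(\tilde w,t)\ge S(w^*,t)-\delta$, Theorem 1(a) gives $m=qw$ with $w\in\mathbb S$, $\tilde w\cdot m\ge t-\delta$ and $F(m)\ge S(w^*,t)-2\delta$. By Theorem 3 and the continuity of $G$,

$$F(m)\ge G(w^*,t-\delta)-O(\delta)\ge F(qw^*)-O(\delta).$$

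Both $q$ and $\sigma_q$ are bounded below. So for small $\delta$, (13) forces $\epsilon_g(w)\le5.05/\sqrt\alpha$. Since $\tilde w\cdot w\ge t-\delta$, the triangle inequality for angles completes the proof.

**Proof of (iii).** Let $w_{\max}$ have the maximal margin $\gamma$. The vector $z=(\delta-Xw^*)_+$ has norm $O(\delta^{3/2}\sqrt N)$ w.h.p. Applying Lemma 2 to it shows that $\gamma$ is bounded below by a positive constant. It is bounded above by the estimate on $\|X\|$.

Take $\delta<\gamma$. Comparing the losses of $\hat w_t$ and $w_{\max}$ shows that the fraction of patterns with $x^\mu\cdot\hat w_t\le\gamma-\delta$ is at most

$$\frac{\ell((t\gamma+k)/\sigma_t)}{\ell((t(\gamma-\delta)+k)/\sigma_t)}.$$

This tends to zero as $t\to1$. All fields of $\hat w_t$ exceed $-k/t$. So for $t$ close to $1$, Lemma 2 gives $w'$ within $\delta$ of $\hat w_t$ with $Xw'\ge\gamma-2\delta$.

The midpoint of $w'$ and $w_{\max}$ has all fields at least $\gamma-\delta$, so its norm is at least $1-\delta/\gamma$. The parallelogram law gives $|w'-w_{\max}|=O(\sqrt\delta)$.

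**Proof of (iv).** Apply Theorem 3 with $\tilde w=w^*$ and $t=0$, and evaluate $F$ at $m=0$. For every $\sigma\le1$,

$$\frac1N\log|\mathcal K|\ge\log\sigma-\alpha\ell(k/\sigma)-o(1).$$

For $\varrho<1$, the set where $\sin(\pi\epsilon_g)\le\varrho$ has measure at most $\varrho^{N-1}$. If $\varrho<\sigma e^{-\alpha\ell(k/\sigma)}$, it contains an exponentially small fraction of $\mathcal K$. ∎
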